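\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Si}{\mathrm{S_{diag}^+}(p,d)}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Fast low-rank plus diagonal tangent projections\\ without incoherence or conditioning assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the projection step in the dynamical approximation of $d\times d$ covariance matrices by matrices of the form ``rank $p$ plus diagonal''. Bonnabel, Lambert and Bach gave a formula for this projection. Their evaluation of it in time linear in $d$ needs two invertibility conditions and inverts a matrix of size $p(p+1)/2$. We show that, at every point of the approximating set, a symmetric matrix $H$ can be projected deterministically in $O\bigl(dp^2(1+\log(1/\epsilon)/\log(2d/p))\bigr)$ operations and $O(dp)$ memory, with a Frobenius error of at most $\epsilon$ times the distance from $H$ to the tangent space. The method needs only the diagonal of $H$ and $2p$ products of $H$ with vectors. Its constants are absolute, even where the normal equations are singular. A variant returns the exact projection in $O(dp^4)$ operations with the same memory. The bound for accuracy $\epsilon$ extends to the Fisher metric and, in the Frobenius norm, to any sparsity pattern with a bounded number of entries per row in place of the diagonal. We apply it to Riccati equations with sparse coefficients. All statements concern exact real arithmetic.
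\end{abstract}

\section{Introduction}

A covariance matrix of size $d\times d$ cannot be stored, let alone propagated in time, when $d$ is very large. A common remedy is to restrict it to the set $\Si$ of matrices $Y=URU^T+\psi$. Here $U\in\RR^{d\times p}$ has orthonormal columns, $p<d$, $R$ is positive definite, and $\psi$ is diagonal with positive entries. This is the factor analysis (FA) form. Taking $\psi=0$ gives the pure low-rank form, and taking $\psi$ proportional to the identity leads to the probabilistic principal component analysis (PPCA) form.

To follow a differential equation $\dot X=f(X)$ within $\Si$, one replaces $H=f(Y)$ at each time by the solution $P(H)$ of
\begin{equation}\label{eq:problem}
\min_{\delta Y\in\cT_Y\Si}\norm{H-\delta Y},
\end{equation}
where $\cT_Y\Si$ is the tangent space and the norm is that of Frobenius. Every time step requires solving \eqref{eq:problem}. The present paper is about the cost of doing so.

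The approach goes back to the dynamical low-rank approximation of Koch and Lubich \cite{KL}, which Le Bris and Rouchon \cite{LR} applied to Lindblad and Riccati equations. In the pure low-rank case the projection takes $O(dp^2)$ operations and $O(dp)$ memory once $HU$ is known. Bonnabel, Lambert and Bach \cite{BLB} introduced the PPCA and FA versions. They reduce \eqref{eq:problem} to a linear system with matrix $G=(I-UU^T)^{\circ2}$, where $\circ$ is the entrywise product, and solve it by Woodbury's identity. This requires that $G$ be invertible and that no row of $U$ have squared norm $1/2$. They report $O(dp^2+p^6)$ operations and memory of order $dp+p^4$. That count leaves out the formation of the Woodbury matrix, which takes order $dp^4$ operations by classical multiplication. Because of the dependence on $p$, they advise reserving the FA form for problems that need it.

We remove both conditions and reduce the dependence on $p$. Given the diagonal of $H$ and $2p$ products of $H$ with vectors, we compute, for every $U$ and every $\epsilon\in(0,1]$, a tangent vector $P_\epsilon(H)$ with
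\begin{equation}\label{eq:main}
\norm{P_\epsilon(H)-P(H)}\le\epsilon\,\norm{H-P(H)}
\quad\text{in}\quad
O\Bigl(dp^2\Bigl(1+\frac{\log(1/\epsilon)}{\log(2d/p)}\Bigr)\Bigr)\ \text{operations}
\end{equation}
and $O(dp)$ memory. The result has the following features.
\begin{itemize}
\item It is deterministic and its constants are absolute. No incoherence, genericity or bound on a condition number is assumed.
\item If $p\le d^{1-\gamma}$ and $\epsilon=d^{-c}$ for fixed $\gamma,c>0$, the cost is $O(dp^2)$, as for the pure low-rank projection.
\item The error is relative to the residual $H-P(H)$, the quantity that drives the error of dynamical approximation. Tangent vectors are reproduced exactly.
\item If no error at all is allowed, a variant computes $P(H)$ for every $U$ in $O(dp^4)$ operations and $O(dp)$ memory.
\end{itemize}

The paper is organized as follows. Section \ref{sec:rem} recalls the formula of \cite{BLB}. Section \ref{sec:approx} shows that all the ill-conditioning of $G$ can be confined to a small set of coordinates, which can be found quickly, and derives a sequence of projectors converging to $P$. Section \ref{sec:impl} proves \eqref{eq:main}, treats the exact projection, and extends \eqref{eq:main} to sparsity patterns with a bounded number of entries per row. Section \ref{sec:ric} deals with the Riccati equation and the Fisher metric.

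Several ingredients come from earlier work. When the squared row norms of $U$ stay below $1/2$ by a fixed margin, $G$ is well conditioned and standard iterations converge quickly. This threshold appears in \cite{SCPW}, and the role of $G$ in identifiability is classical \cite{Shapiro}. Recovering a diagonal entry from two disjoint groups of other variables is an idea of Albert \cite{Albert}, Anderson and Rubin \cite{AR}, and Ihara and Kano \cite{IK}. Our starting formula is a linearized version of it, with groups chosen so that its norm is close to one. The group we select is a volumetric spanner in the sense of \cite{HK}. We obtain it by column pivoting \cite{BG}, followed by the thresholding rule and determinant argument of \cite{CMP,WY}. That few rows are responsible for the coherence of a matrix was shown in \cite{CLMMPS}, see Remark \ref{rem:size}. Oblique projectors built from selected rows are also used for pure low-rank tangent spaces, see for instance \cite{Huang}. To our knowledge, no bound such as \eqref{eq:main} was known for arbitrary $U$.

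\section{Reminders on low-rank plus diagonal approximation}\label{sec:rem}

Throughout, $1\le p<d$ and $H$ is symmetric. We write $u_1^T,\dots,u_d^T$ for the rows of $U$, and set
\[
\Pi=I-UU^T,\qquad \lambda=\log(ed/p)\ge1 .
\]
The diagonal matrix with diagonal $x\in\RR^d$ is $D(x)$. Costs count exact arithmetic operations, square roots and comparisons on real numbers, with classical matrix multiplication. In this model the pseudo-inverse $M^+$ of an $m\times m$ matrix takes $O(m^3)$ operations and $O(m^2)$ memory, through a rank factorization.

\subsection{Geometry of $\Si$}

As in \cite{BLB}, the tangent space at $Y=URU^T+\psi$ consists of the matrices
\[
\delta Y=\delta U\,RU^T+U\,\delta R\,U^T+UR\,\delta U^T+\delta\psi,
\]
with $U^T\delta U=0$, $\delta R$ symmetric and $\delta\psi$ diagonal. It depends only on $U$, and equals
\[
\cT_U=\{UW^T+WU^T+D(x):\ W\in\RR^{d\times p},\ x\in\RR^d\}.
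\]
One passes from $W$ to the factors by
\begin{equation}\label{eq:factors}
\delta U=\Pi WR^{-1},\qquad \delta R=U^TW+W^TU .
\end{equation}
The matrices $UW^T+WU^T$ are exactly the symmetric matrices $M$ with $\Pi M\Pi=0$.

\subsection{The optimal approximation}

Once $\delta\psi=D(x)$ is fixed, the best tangent vector in \eqref{eq:problem} is
\begin{equation}\label{eq:dY}
\delta Y(x)=H-\Pi(H-D(x))\Pi ,
\quad\text{that is,}\quad
W=(I-\tfrac12UU^T)(H-D(x))U .
\end{equation}
What remains is a least-squares problem in $x$. Define
\[
\cL x=\Pi D(x)\Pi,\qquad G=\cL^*\cL,\qquad g=\cL^*H .
\]
Thus $G=\Pi\circ\Pi$ and $g=\diag(\Pi H\Pi)$.

\begin{prop}[from \cite{BLB}]\label{prop:BLB}
The orthogonal projection of $H$ onto $\cT_U$ is $P(H)=\delta Y(x^*)$, where $x^*=G^+g$.
\end{prop}

Let $Z=H-P(H)$ be the residual. The definitions and the normal equations $Gx^*=g$ give
\begin{equation}\label{eq:basic}
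0\preceq G\preceq I,\qquad Z=\Pi H\Pi-\cL x^*,\qquad \cL^*Z=0,\qquad \delta Y(x)-P(H)=\cL(x-x^*).
\end{equation}
The only property of $D$ used in \eqref{eq:dY}, Proposition \ref{prop:BLB} and \eqref{eq:basic} is that it is a linear isometry into the symmetric matrices.

Expanding $\Pi\circ\Pi$ gives
\begin{equation}\label{eq:G}
G=I-2\bar D+\Upsilon\Upsilon^T,\qquad
(Gx)_i=(1-2\norm{u_i}^2)x_i+u_i^T\bigl(U^TD(x)U\bigr)u_i .
\end{equation}
Here $\bar D$ is diagonal with entries $\norm{u_i}^2$, and $\Upsilon$ has $p(p+1)/2$ columns and satisfies $(\Upsilon\Upsilon^T)_{ij}=(u_i^Tu_j)^2$. In \cite{BLB}, Woodbury's identity is applied to the first expression. We will use the second, which evaluates $Gx$ in $O(dp^2)$ operations and $O(dp)$ memory.

\begin{rem}\label{rem:example}
Take $p=1$ and $U=(\cos\theta,\sin\theta,0,\dots,0)^T$. Then $G$ annihilates the vector $(\cos^2\theta,-\sin^2\theta,0,\dots,0)^T$, so Woodbury's identity does not apply. For small $\theta\neq0$, this kernel vector involves a row of $U$ of arbitrarily small norm. Setting aside the rows of large norm is therefore not enough to isolate the singular part of $G$.
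\end{rem}

\section{Near-optimal approximation at every point}\label{sec:approx}

\subsection{Regular and exceptional coordinates}

For a set of indices $\cB$, let $I_\cB$ be the diagonal matrix with ones on $\cB$ and zeros elsewhere. Put $U_\cB=I_\cB U$ and $M_\cB=U_\cB^TU_\cB$. We first look for a few rows of $U$ that express all the others with small coefficients. The following lemma is proved in Appendix \ref{app:select}.

\begin{lem}\label{lem:select}
For every $U$ and $\alpha>0$, one can compute in $O(dp^2)$ operations and $O(dp)$ memory a set $\cB$ such that $M_\cB$ is invertible and
\[
u_j^TM_\cB^{-1}u_j\le\alpha\quad\text{for all }j\notin\cB,\qquad
p\le|\cB|\le p+p\lambda\Bigl(\frac1\alpha+\frac12\Bigr).
\]
\end{lem}

Fix $\eta\in(0,1/2]$ and put $\alpha=\eta/3$. Take $\cB$ from Lemma \ref{lem:select}, and let $\cA$ be its complement. The matrix
\[
\Pi_\cA=I_\cA-U_\cA M_\cA^+U_\cA^T
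\]
is the orthogonal projector onto the vectors that are supported in $\cA$ and orthogonal to the columns of $U$. For $i\in\cA$, define
\begin{equation}\label{eq:ab}
a_i=\Pi_\cA e_i=e_i-U_\cA M_\cA^+u_i,\qquad
b_i=e_i-U_\cB M_\cB^{-1}u_i,\qquad
\ell_i=u_i^TM_\cA^+u_i .
\end{equation}
We call \emph{regular} the indices in $\cF=\{i\in\cA:\ell_i\le\alpha\}$. The other indices are \emph{exceptional}. They form a set $\cE$, of size $m$. The regular part of the diagonal is estimated by the linear map
\begin{equation}\label{eq:Phi}
\Phi(H)_i=\frac{a_i^THb_i}{1-\ell_i},\qquad i\in\cF .
\end{equation}

\begin{lem}\label{lem:Phi}
We have $p\le m\le7p\lambda/\eta$. For all symmetric $H$ and all $x$,
\begin{equation}\label{eq:three}
\Phi(H)=\Phi(\Pi H\Pi),\qquad \Phi(D(x))=x_\cF,\qquad (1-\eta)\norm{\Phi(H)}^2\le\norm H^2 .
\end{equation}
\end{lem}

\begin{proof}
The $\ell_i$ are nonnegative and sum to $\rank M_\cA\le p$. Hence at most $p/\alpha$ of them exceed $\alpha$. Using $\lambda\ge1$ and $\eta\le1/2$,
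\[
p\le|\cB|\le m\le p+p\lambda\Bigl(\frac3\eta+\frac12\Bigr)+\frac{3p}\eta\le\frac{7p\lambda}\eta .
\]

We have $U^Ta_i=0$ and $U^Tb_i=u_i-M_\cB M_\cB^{-1}u_i=0$. So $\Pi$ fixes both vectors, which proves the first identity.

The vector $a_i$ is supported in $\cA$, and $b_i$ is supported in $\cB\cup\{i\}$. They overlap only at $i$, where their entries are $1-\ell_i$ and $1$. Therefore $a_i^TD(x)b_i=(1-\ell_i)x_i$, which is the second identity.

Finally, $\norm{b_i}^2=1+u_i^TM_\cB^{-1}u_i\le1+\alpha$. By the Cauchy--Schwarz inequality,
\[
\norm{\Phi(H)}^2\le\frac{1+\alpha}{(1-\alpha)^2}\sum_{i\in\cA}\norm{Ha_i}^2
=\frac{1+\alpha}{(1-\alpha)^2}\norm{H\Pi_\cA}^2
\le\frac{\norm H^2}{1-3\alpha},
\]
since $\Pi_\cA$ is an orthogonal projector and $(1-\alpha)^2\ge(1+\alpha)(1-3\alpha)$.
\end{proof}

It follows that $G$ is close to the identity once the exceptional coordinates are eliminated. Let
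\[
\Sigma=G_{\cF\cF}-G_{\cF\cE}G_{\cE\cE}^+G_{\cE\cF}
\]
be the Schur complement. The set $\cF$ may be empty, in which case the statements about it are void.

\begin{prop}\label{prop:schur}
For every $U$ and every $x$,
\begin{equation}\label{eq:coercive}
x^TGx\ge(1-\eta)\norm{x_\cF}^2 .
\end{equation}
Moreover $(1-\eta)I\preceq\Sigma\preceq I$, and $\ker G=\{x:\ x_\cF=0,\ G_{\cE\cE}x_\cE=0\}$.
\end{prop}

\begin{proof}
By \eqref{eq:three}, $x_\cF=\Phi(\cL x)$ and $(1-\eta)\norm{x_\cF}^2\le\norm{\cL x}^2=x^TGx$.

As $G$ is positive semi-definite, $y^T\Sigma y$ is the minimum of $x^TGx$ subject to $x_\cF=y$. This minimum is attained at $x_\cE=-G_{\cE\cE}^+G_{\cE\cF}y$. The lower bound on $\Sigma$ is then \eqref{eq:coercive}, and the upper bound follows by trying $x_\cE=0$.

If $Gx=0$, then $x_\cF=0$ by \eqref{eq:coercive}, and hence $G_{\cE\cE}x_\cE=0$. Conversely, these two conditions give $x^TGx=0$, so $Gx=0$.
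\end{proof}

\begin{rem}\label{rem:size}
For \eqref{eq:coercive}, our bound on $m$ is optimal up to a factor $O(\lambda)$. Let $n=\lfloor1/\eta\rfloor$ and $d\ge np$, and let $U$ consist of $n$ copies of $I_p/\sqrt n$ followed by zero rows. The first $np$ diagonal entries of $G$ equal $(1-1/n)^2<1-\eta$. Thus \eqref{eq:coercive} forces $m\ge p\lfloor1/\eta\rfloor$.

A related existence result is \cite[Lemma 1]{CLMMPS}: shrinking at most $p/\alpha$ rows of a $d\times p$ matrix brings all its leverage scores down to at most $\alpha$. The weights there arise as the limit of an infinite procedure. We accept the factor $\lambda$ in exchange for a construction in $O(dp^2)$ operations.
\end{rem}

\subsection{Approximation in the FA form}

Given values $y$ for the regular coordinates, we complete them optimally to the vector $\hat x(y)$ defined by
\begin{equation}\label{eq:complete}
\hat x(y)_\cF=y,\qquad \hat x(y)_\cE=G_{\cE\cE}^+\,(g_\cE-G_{\cE\cF}y).
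\end{equation}
We start from \eqref{eq:Phi} and correct by the residual of the normal equations:
\begin{equation}\label{eq:iter}
y^0=\Phi(H),\qquad y^{k+1}=y^k+\bigl(g-G\hat x(y^k)\bigr)_\cF,\qquad
P^{(k)}(H)=\delta Y\bigl(\hat x(y^k)\bigr).
\end{equation}

\begin{prop}\label{prop:rate}
For every $U$ and $k\ge0$, the map $P^{(k)}$ is a linear projector onto $\cT_U$, and
\begin{equation}\label{eq:rate}
\norm{P^{(k)}(H)-P(H)}\le\eta^k\sqrt{\frac\eta{1-\eta}}\ \norm{H-P(H)} .
\end{equation}
In particular, the closed-form projector $P^{(0)}$ satisfies $\norm{H-P^{(0)}(H)}^2\le\norm{H-P(H)}^2/(1-\eta)$.
\end{prop}

\begin{proof}
Let $y^*=x^*_\cF$. The vector $x^*$ solves $Gx^*=g$ and is orthogonal to $\ker G$. By Proposition \ref{prop:schur}, $x^*_\cE$ is then orthogonal to $\ker G_{\cE\cE}$. It also solves $G_{\cE\cE}x^*_\cE=g_\cE-G_{\cE\cF}y^*$. Hence $x^*=\hat x(y^*)$.

For any $y$, put $z=y-y^*$. The vector $w=\hat x(y)-x^*$ has $w_\cF=z$ and $w_\cE=-G_{\cE\cE}^+G_{\cE\cF}z$. With \eqref{eq:basic}, this gives
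\begin{equation}\label{eq:two}
\norm{\delta Y(\hat x(y))-P(H)}^2=w^TGw=z^T\Sigma z\le\norm z^2,
\qquad
\bigl(g-G\hat x(y)\bigr)_\cF=-\Sigma z .
\end{equation}
The errors $z^k=y^k-y^*$ therefore obey $z^{k+1}=(I-\Sigma)z^k$. By Proposition \ref{prop:schur}, $\norm{z^k}\le\eta^k\norm{z^0}$.

We now bound $z^0$. By \eqref{eq:basic} and \eqref{eq:three}, $\Phi(H)=\Phi(Z+\cL x^*)=\Phi(Z)+y^*$, so $z^0=\Phi(Z)$. Let $v$ equal $z^0$ on $\cF$ and zero on $\cE$. For every real $t$ we have $\Phi(Z+t\cL v)=(1+t)z^0$. The matrix $\cL v$ is orthogonal to $Z$ and has norm at most $\norm{z^0}$. The inequality in \eqref{eq:three} thus yields
\[
(1-\eta)(1+t)^2\norm{z^0}^2\le\norm Z^2+t^2\norm{z^0}^2 .
\]
The choice $t=(1-\eta)/\eta$ gives $\norm{z^0}^2\le\frac{\eta}{1-\eta}\norm Z^2$. Together with \eqref{eq:two}, this proves \eqref{eq:rate}.

The map $P^{(k)}$ is linear with values in $\cT_U$, and by \eqref{eq:rate} it is the identity on $\cT_U$. The last assertion follows from the orthogonality of $Z$ and $P^{(0)}(H)-P(H)$.
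\end{proof}

\section{Implementation}\label{sec:impl}

\subsection{Computation cost}

A smaller $\eta$ speeds up \eqref{eq:iter} but enlarges the block $G_{\cE\cE}$. We take $\eta$ to be a power of $p/d$ for which pseudo-inverting this block still costs $O(dp^2)$. This leads to our main result.

\begin{prop}[Main result]\label{prop:main}
Let $1\le p<d$, let $U\in\RR^{d\times p}$ be any matrix with orthonormal columns, and let $0<\epsilon\le1$. Set
\[
\eta=\frac12\Bigl(\frac pd\Bigr)^{1/4},\qquad
k=\Bigl\lceil\frac{4\log(1/\epsilon)}{\log(16d/p)}\Bigr\rceil,\qquad P_\epsilon=P^{(k)} .
\]
Then $P_\epsilon$ is a linear projector onto $\cT_U$, and for every symmetric $H$,
\[
\norm{P_\epsilon(H)-P(H)}\le\epsilon\norm{H-P(H)},\qquad
\norm{H-P_\epsilon(H)}\le\sqrt{1+\epsilon^2}\,\norm{H-P(H)} .
\]
The factors $(\delta U,\delta R,\delta\psi)$ of $P_\epsilon(H)$ are computed deterministically from $U$, $R$, $\diag(H)$ and $2p$ products of $H$ with vectors that depend only on $U$. Apart from these products, the computation takes
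\[
O\Bigl(dp^2\Bigl(1+\frac{\log(1/\epsilon)}{\log(2d/p)}\Bigr)\Bigr)
\]
operations and $O(dp)$ memory, with absolute constants.
\end{prop}

\begin{proof}
We have $\eta\le1/2$ and $\eta^k\le\epsilon$. The first inequality therefore follows from Proposition \ref{prop:rate}, and the second from the orthogonality of $Z$ and $\cT_U$. We now count the operations.

\emph{Selection.} The set $\cB$ costs $O(dp^2)$ by Lemma \ref{lem:select}. So do the matrices $M_\cA^+$ and $M_\cB^{-1}$, the vectors $s_i=M_\cA^+u_i$ and $t_i=M_\cB^{-1}u_i$, the numbers $\ell_i$, and the set $\cF$.

\emph{Data.} The $2p$ products are the columns of $HU_\cA$ and $HU_\cB$. These two matrices sum to $HU$. By \eqref{eq:ab}, for $i,j\in\cA$,
\begin{equation}\label{eq:entry}
a_i^THb_j=H_{ij}-e_i^T(HU_\cB)t_j-e_j^T(HU_\cA)s_i+s_i^T(U_\cA^THU_\cB)t_j .
\end{equation}
Taking $j=i$ gives $\Phi(H)$ in $O(dp^2)$ operations. The vectors $a_i$ and $b_i$ are never formed. The same bound holds for $g$, since $g_i=H_{ii}-2e_i^T(HU)u_i+u_i^T(U^THU)u_i$.

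\emph{Exceptional block.} The entries of $G_{\cE\cE}$ are $(\delta_{ij}-u_i^Tu_j)^2$. Forming this block and its pseudo-inverse takes $O(m^2p+m^3)=O(m^3)$ operations and $O(m^2)$ memory. Since $\lambda=O((d/p)^{1/12})$, Lemma \ref{lem:Phi} gives
\[
m\le14\,p\lambda\,(d/p)^{1/4}=O\bigl((dp^2)^{1/3}\bigr).
\]
Hence $m^3=O(dp^2)$ and $m^2=O(dp)$.

\emph{Iteration.} A step of \eqref{eq:iter} uses one product by $G_{\cE\cE}^+$ and two products by $G$. Indeed, $G_{\cE\cF}y$ is obtained by padding $y$ with zeros. By \eqref{eq:G}, a step costs $O(dp^2)$.

\emph{Output.} The factors follow from $HU$ through \eqref{eq:dY} and \eqref{eq:factors} in $O(dp^2)$ operations.

The total is $O((k+1)dp^2)$. Only a bounded number of arrays, each of size $O(dp)$, is stored.
\end{proof}

\subsection{The exact projection}

The same splitting makes the formula of Proposition \ref{prop:BLB} computable at linear cost at every point, including those where $G$ is singular.

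\begin{prop}\label{prop:exact}
For every $U$, the vector $x^*=G^+g$ and the factors of $P(H)$ can be computed exactly from $U$, $R$, $\diag(H)$ and $HU$, in $O(dp^4)$ operations and $O(dp)$ memory. A basis of $\ker G$ and the dimension of $\cT_U$ can be computed in $O(dp^2)$ operations.
\end{prop}

\begin{proof}
Take $\eta$ as in Proposition \ref{prop:main}. By \eqref{eq:two} with $y=0$, the vector $y^*$ solves the positive definite system $\Sigma y^*=(g-G\hat x(0))_\cF$. A product by $\Sigma$ costs $O(dp^2)$.

Let $\Delta=(I-2\bar D)_{\cF\cF}$. Since $M_\cB\preceq I$, every $i\in\cF$ satisfies $\norm{u_i}^2\le u_i^TM_\cB^{-1}u_i\le1/6$. So $\Delta$ is diagonal and positive definite. Writing $\Upsilon^\cE$ and $\Upsilon^\cF$ for the two blocks of rows of $\Upsilon$, we obtain from \eqref{eq:G}
\[
\Sigma=\Delta+\Upsilon^\cF\bigl(I-(\Upsilon^\cE)^TG_{\cE\cE}^+\Upsilon^\cE\bigr)(\Upsilon^\cF)^T .
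\]
Thus $\Delta^{-1/2}\Sigma\Delta^{-1/2}$ has at most $p(p+1)/2+1$ distinct eigenvalues. In exact arithmetic, the conjugate gradient method solves a positive definite system in at most as many steps as there are distinct eigenvalues \cite{HS}. It stores a bounded number of vectors, and $\Upsilon$ is never formed. This yields $y^*$, and then $x^*=\hat x(y^*)$, within the stated bounds.

Proposition \ref{prop:schur} identifies $\ker G$ with $\ker G_{\cE\cE}$, which is found in $O(m^3)=O(dp^2)$ operations. Finally, the kernel of $M\mapsto\Pi M\Pi$ on $\cT_U$ has dimension $dp-p(p-1)/2$, and its image is the range of $\cL$. Hence $\dim\cT_U=dp-p(p-1)/2+\rank G$.
\end{proof}

Table \ref{tab} compares the methods. The accuracy of $P^{(0)}$ comes from \eqref{eq:rate} and $\eta/(1-\eta)\le2\eta$.

\begin{table}[!ht]
\caption{Orders of cost, once the required entries and products of $H$ are known. The error is relative to $\norm{H-P(H)}$.}\label{tab}
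\centering\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Method & Condition on $U$ & Error & Operations & Memory\\
\hline
Pure low-rank \cite{KL,LR} & none & exact & $dp^2$ & $dp$\\
FA, Woodbury \cite{BLB} & $G$, $I-2\bar D$ invertible & exact & $dp^4+p^6$ & $dp+p^4$\\
FA, Proposition \ref{prop:exact} & none & exact & $dp^4$ & $dp$\\
FA, closed form $P^{(0)}$ & none & $(p/d)^{1/8}$ & $dp^2$ & $dp$\\
FA, Proposition \ref{prop:main} & none & $\epsilon$ & $dp^2\bigl(1+\frac{\log(1/\epsilon)}{\log(2d/p)}\bigr)$ & $dp$\\
\hline
\end{tabular}
\end{table}

\subsection{Low-rank plus sparse forms}

One may wish $\psi$ to retain local correlations, for instance by letting it be block diagonal, banded, or supported on a mesh. Let $\Omega$ be a symmetric set of index pairs that contains the diagonal and has at most $q$ pairs in each row. Let $\cT_U^\Omega$ be the tangent space obtained when $\delta\psi$ ranges over the symmetric matrices supported on $\Omega$, and let $P^\Omega$ be the orthogonal projector onto it.

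In general the normal equations no longer have the diagonal plus low-rank structure \eqref{eq:G}. Our argument does not depend on that structure.

\begin{prop}\label{prop:sparse}
For every $U$, every such $\Omega$, every $\eta\in(0,1/2]$ and every $k\ge0$, there is a linear projector onto $\cT_U^\Omega$ that satisfies \eqref{eq:rate} with $P^\Omega$ in place of $P$. It is evaluated deterministically from the entries of $H$ on $\Omega$ and $3p$ products of $H$ with vectors, in
\[
O\Bigl(dq^2(p+q)+m^3+(k+1)\bigl(dp(p+q)+m^2\bigr)\Bigr)
\]
further operations and $O(d(p+q)+m^2)$ memory, where $m\le7q^3p\lambda/\eta$.

In particular, for fixed $q$ and with these data, the accuracy, operation and memory bounds of Proposition \ref{prop:main} hold for $P^\Omega$, with cost constants that depend only on $q$.
\end{prop}

The proof consists in building a map $\Phi$ that satisfies \eqref{eq:three}. It is given in Appendix \ref{app:sparse}.

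\section{Application to the Riccati equation}\label{sec:ric}

We return to a diagonal $\psi$, and write $\kappa=1+\log(1/\epsilon)/\log(2d/p)$. Consider
\begin{equation}\label{eq:ric}
\dot X=f(X)=AX+XA^T+Q-XSX,
\end{equation}
with $Q$ and $S$ symmetric.

\begin{prop}[FA-Riccati]\label{prop:ric}
Suppose that $A$, $Q$ and $S$ are given in sparse form, with $\nu$ nonzero entries in total. For every $Y\in\Si$ given by its factors, the factors of $P_\epsilon(f(Y))$ can be computed in $O(\nu p+\kappa dp^2)$ operations and $O(\nu+dp)$ memory.
\end{prop}

\begin{proof}
Substituting $Y=URU^T+\psi$ gives $f(Y)=H_0+\Gamma U^T+U\Gamma^T$, where
\[
H_0=A\psi+\psi A^T+Q-\psi S\psi,\qquad
\Gamma=AUR-\psi SUR-\tfrac12URU^TSUR .
\]
The map $P_\epsilon$ is linear and fixes tangent vectors, so $P_\epsilon(f(Y))=P_\epsilon(H_0)+\Gamma U^T+U\Gamma^T$. The matrix $H_0$ has $O(\nu)$ nonzero entries. Hence $\Gamma$ and the $2p$ products with $H_0$ cost $O(\nu p+dp^2)$. Proposition \ref{prop:main} and \eqref{eq:factors} complete the proof.
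\end{proof}

\subsection{Application to Kalman filtering}

In the Kalman--Bucy filter, $S=C^TN^{-1}C$, where $C$ is the observation matrix and $N$ is the covariance of the observation noise. In the swarm example of \cite{BLB}, $A=0$, the matrices $Q$ and $N$ are diagonal, and each agent observes one other agent. Thus $\nu=O(d)$, and an evaluation of the projected vector field costs $O(\kappa dp^2)$ wherever the subspace has moved.

\begin{rem}
The inexact projection has little effect on the usual a posteriori error bound. Let $X$ solve $\dot X=f(X)$. Let $Y$ be an absolutely continuous curve in $\Si$ with $Y(0)=X(0)$ and $\dot Y=P_\epsilon(f(Y))$ almost everywhere. Assume that $\langle f(Y)-f(X),Y-X\rangle\le L\norm{Y-X}^2$ along the two curves. Then
\[
\tfrac{d}{dt}\norm{Y-X}\le L\norm{Y-X}+\norm{\dot Y-f(Y)}
\]
almost everywhere, and Gronwall's lemma gives
\[
\norm{Y(t)-X(t)}\le\sqrt{1+\epsilon^2}\int_0^te^{L(t-s)}\norm{f(Y(s))-P(f(Y(s)))}\,ds .
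\]
For the exact projection, the same argument gives this bound with the factor $1$. We do not address the existence of the curve $Y$.
\end{rem}

\subsection{Application to computational statistics}

When $Y$ is the covariance of a Gaussian law, a natural alternative to the Frobenius norm is the Fisher metric. Up to a factor $1/2$, it is given by
\[
\langle H,K\rangle_Y=\tr(Y^{-1}HY^{-1}K).
\]
Let $P^Y$ be the projector onto $\cT_U$ that is orthogonal for this metric. The natural gradient of a function $J$ of the covariance is $P^Y(Y\,\nabla J\,Y)$. Natural gradients for factor covariances are computed by conjugate gradients in \cite{Tran}.

The rescaling by $\psi^{-1/2}$, familiar from maximum likelihood factor analysis \cite{LM}, reduces $P^Y$ to a Frobenius projection. The rescaled subspace can be highly coherent when some entries of $\psi$ are small, so it matters here that Proposition \ref{prop:main} holds for every $U$.

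\begin{prop}\label{prop:fisher}
For every $Y\in\Si$ and $0<\epsilon\le1$, there is a linear projector $P^Y_\epsilon$ onto $\cT_U$ such that
\[
\norm{P_\epsilon^Y(H)-P^Y(H)}_Y\le\epsilon\,\norm{H-P^Y(H)}_Y .
\]
Its factors are computed from those of $Y$, from $\diag(H)$ and from $2p$ products of $H$ with vectors, in $O(\kappa dp^2)$ further operations and $O(dp)$ memory. The constants are absolute.
\end{prop}

\begin{proof}
For a symmetric matrix $M$, write $\tilde M=\psi^{-1/2}M\psi^{-1/2}$. Orthonormalize $\psi^{-1/2}U$ into $V=\psi^{-1/2}UT$, with $T$ invertible of size $p$. This costs $O(dp^2)$. The map $M\mapsto\tilde M$ sends $\cT_U$ onto $\cT_V$, and $\langle H,K\rangle_Y=\langle\tilde H,\tilde K\rangle_{\tilde Y}$.

Let $\Pi_V=I-VV^T$. Since $\tilde Y=I+\psi^{-1/2}URU^T\psi^{-1/2}$, we have $\tilde Y\Pi_V=\Pi_V$. Consequently, if $M=\Pi_VM\Pi_V$, then $\tilde Y^{-1}M\tilde Y^{-1}=M$, and $\langle M,K\rangle_{\tilde Y}=\tr(MK)$ for every symmetric $K$.

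Apply Proposition \ref{prop:main} to $V$ and $\tilde H$, with Frobenius projectors $P$ and $P_\epsilon$ onto $\cT_V$. By \eqref{eq:basic}, both $\tilde H-P(\tilde H)$ and $P_\epsilon(\tilde H)-P(\tilde H)$ satisfy $M=\Pi_VM\Pi_V$. The first is therefore orthogonal to $\cT_V$ for the Fisher metric too, so $P^Y(H)=\psi^{1/2}P(\tilde H)\psi^{1/2}$. Moreover, the Fisher and Frobenius norms agree on both matrices. It follows that $P_\epsilon^Y(H)=\psi^{1/2}P_\epsilon(\tilde H)\psi^{1/2}$ satisfies the stated bound.

If $P_\epsilon(\tilde H)=VW_1^T+W_1V^T+D(x)$, then $P^Y_\epsilon(H)=UW^T+WU^T+\psi D(x)$ with $W=\psi^{1/2}W_1T^T$. The factors follow from \eqref{eq:factors}.
\end{proof}

\section{Conclusion}

We have shown that the normal equations of the FA projection are uniformly well conditioned once a small, quickly computable set of coordinates is eliminated. In exact arithmetic, and given the required entries and products of $H$, this has three consequences.
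\begin{enumerate}
\item At every point, the FA projection can be computed to relative accuracy $\epsilon$ with the memory of the pure low-rank projection, and with its operation count multiplied by $O(1+\log(1/\epsilon)/\log(2d/p))$.
\item At every point, the exact projection can be computed in $O(dp^4)$ operations and $O(dp)$ memory.
\item The first conclusion also holds for the Fisher metric and, in the Frobenius norm, for sparsity patterns with a bounded number of entries per row.
\end{enumerate}
We do not know whether the exact projection can be obtained in $O(dp^2)$ operations. We have not analyzed rounding errors or run experiments, and our constants are not optimized. A floating-point analysis would have to account for the discontinuity of $P$ at the points where the rank of $G$ drops.

\begin{thebibliography}{99}

\bibitem{Albert} A.~A. Albert. The minimum rank of a correlation matrix. \emph{Proc. Natl. Acad. Sci. USA}, 30:144--146, 1944.

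\bibitem{AR} T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis. In \emph{Proc. Third Berkeley Symposium on Mathematical Statistics and Probability}, vol.~5, 111--150, 1956.

\bibitem{BLB} S.~Bonnabel, M.~Lambert, and F.~Bach. Low-rank plus diagonal approximations for Riccati-like matrix differential equations. arXiv:2407.03373, 2024.

\bibitem{BG} P.~Businger and G.~H. Golub. Linear least squares solutions by Householder transformations. \emph{Numer. Math.}, 7:269--276, 1965.

\bibitem{CLMMPS} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem{CMP} M.~B. Cohen, C.~Musco, and J.~Pachocki. Online row sampling. \emph{Theory of Computing}, 16, 2020.

\bibitem{HK} E.~Hazan and Z.~Karnin. Volumetric spanners: an efficient exploration basis for learning. \emph{J. Mach. Learn. Res.}, 17, 2016.

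\bibitem{HS} M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Natl. Bur. Stand.}, 49:409--436, 1952.

\bibitem{Huang} L.~Huang. Revisiting CUR perturbation analysis: a local tangent-space expansion. arXiv:2605.13437, 2026.

\bibitem{IK} M.~Ihara and Y.~Kano. A new estimator of the uniqueness in factor analysis. \emph{Psychometrika}, 51:563--566, 1986.

\bibitem{KL} O.~Koch and C.~Lubich. Dynamical low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.}, 29:434--454, 2007.

\bibitem{LM} D.~N. Lawley and A.~E. Maxwell. \emph{Factor Analysis as a Statistical Method}. Butterworths, second edition, 1971.

\bibitem{LR} C.~Le~Bris and P.~Rouchon. Low rank approximation for the numerical simulation of high dimensional Lindblad and Riccati equations. arXiv:1207.4580, 2012.

\bibitem{SCPW} J.~Saunderson, V.~Chandrasekaran, P.~A. Parrilo, and A.~S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM J. Matrix Anal. Appl.}, 33:1395--1416, 2012.

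\bibitem{Shapiro} A.~Shapiro. Identifiability of factor analysis: some results and open problems. \emph{Linear Algebra Appl.}, 70:1--7, 1985.

\bibitem{Tran} M.-N. Tran, N.~Nguyen, D.~Nott, and R.~Kohn. Bayesian deep net GLM and GLMM. arXiv:1805.10157, 2018.

\bibitem{WY} D.~P. Woodruff and T.~Yasuda. High-dimensional geometric streaming in polynomial space. In \emph{FOCS}, 2022. arXiv:2204.03790.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:select}}\label{app:select}

We first choose $p$ rows by Gram--Schmidt with pivoting. Suppose that $k<p$ linearly independent rows have been chosen. Let $Q_k$ be the orthogonal projector of $\RR^p$ onto the orthogonal complement of their span. Since $\sum_iu_iu_i^T=I_p$,
\[
\sum_{i=1}^d\norm{Q_ku_i}^2=\tr\,Q_k=p-k .
\]
The chosen rows contribute nothing to this sum. We add a row that maximizes $\norm{Q_ku_i}^2$, and this maximum is at least $(p-k)/(d-k)$. Updating all the vectors $Q_ku_i$ costs $O(dp)$ per step. After $p$ steps, the set $\cB$ of chosen indices satisfies
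\[
\det M_\cB\ge\prod_{k=0}^{p-1}\frac{p-k}{d-k}=\binom dp^{-1}\ge e^{-p\lambda},
\]
because a Gram determinant is the product of the squared norms of the successive Gram--Schmidt residuals.

Next we scan the remaining indices once. We add $j$ to $\cB$ if $u_j^TM_\cB^{-1}u_j>\alpha$ for the current set $\cB$. The test and the Sherman--Morrison update of $M_\cB^{-1}$ cost $O(p^2)$ per index. As $M_\cB$ only increases, an index that was rejected still satisfies $u_j^TM_\cB^{-1}u_j\le\alpha$ at the end.

Each addition multiplies $\det M_\cB$ by $1+u_j^TM_\cB^{-1}u_j>1+\alpha$. The determinant never exceeds $1$, since $M_\cB\preceq I_p$. Using $\log(1+\alpha)\ge2\alpha/(2+\alpha)$, the number of additions is at most
\[
\frac{p\lambda}{\log(1+\alpha)}\le p\lambda\Bigl(\frac1\alpha+\frac12\Bigr).
\]
Both stages take $O(dp^2)$ operations and $O(dp)$ memory. \qed

\section{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

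The symmetric matrices supported on $\Omega$ have an orthonormal basis indexed by the unordered pairs $\{i,j\}$ with $(i,j)\in\Omega$. Its elements are $e_ie_i^T$ and $(e_ie_j^T+e_je_i^T)/\sqrt2$ for $i\ne j$. Let $D(x)$ now denote the matrix with coordinates $x$ in this basis. For any square matrix $M$, let $D^*M$ be the vector of its inner products with the basis, so that $\norm{D^*M}\le\norm M$.

Define $\cL$, $G$ and $g$ from $D$ as before. Then \eqref{eq:dY}, Proposition \ref{prop:BLB} and \eqref{eq:basic} remain valid. The proofs of Propositions \ref{prop:schur} and \ref{prop:rate} use only these facts and \eqref{eq:three}. It therefore suffices to construct $\cE$, $\cF$ and $\Phi$ satisfying \eqref{eq:three}, and to count the operations.

\paragraph{The sets.}
Let $\alpha=\eta/3$, and take $\cB$ from Lemma \ref{lem:select} with threshold $\alpha/q$. Write $\Omega_j=\{i:(i,j)\in\Omega\}$, and let $\cA$ be the complement of $\bigcup_{j\in\cB}\Omega_j$. This set is disjoint from $\cB$, because $\Omega$ contains the diagonal. Define $\Pi_\cA$, $a_i$, $b_i$ and $\ell_i$ as in \eqref{eq:ab}. Put
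\[
N_j=\Omega_j\cap\cA,\qquad \cJ=\Bigl\{j\in\cA:\ \sum_{i\in N_j}\ell_i\le\alpha\Bigr\}.
\]
A coordinate $\{i,j\}$ belongs to $\cF$ if both $i$ and $j$ are in $\cJ$, and to $\cE$ otherwise.

Since $\sum_{j\in\cA}\sum_{i\in N_j}\ell_i\le qp$, at most $q|\cB|+qp/\alpha$ indices lie outside $\cJ$. Each of them belongs to at most $q$ pairs. Hence $m=|\cE|$ satisfies
\[
p\le m\le q^2\Bigl(p+p\lambda\Bigl(\frac{3q}\eta+\frac12\Bigr)+\frac{3p}\eta\Bigr)\le\frac{7q^3p\lambda}\eta .
\]

\paragraph{The map $\Phi$.}
For $j\in\cJ$, let $K_j$ be the principal submatrix of $\Pi_\cA$ on $N_j$. The matrix $I-K_j$ is positive semi-definite with trace at most $\alpha$, so $K_j\succeq(1-\alpha)I$. Define a $d\times d$ matrix $\Psi(H)$ by
\[
\bigl(\Psi(H)_{ij}\bigr)_{i\in N_j}=K_j^{-1}\bigl(a_i^THb_j\bigr)_{i\in N_j},\qquad j\in\cJ,
\]
all other entries being zero. Set $\Phi(H)=(D^*\Psi(H))_\cF$. The first identity in \eqref{eq:three} holds because $\Pi$ fixes $a_i$ and $b_j$.

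For the second, write $b_j=e_j-c_j$, where $c_j$ is supported in $\cB$ and $\norm{c_j}^2=u_j^TM_\cB^{-1}u_j\le\alpha/q$. Let $M=D(x)$. By the definition of $\cA$, the vector $Mc_j$ vanishes on $\cA$. Thus $\Pi_\cA Mb_j=\Pi_\cA I_\cA Me_j$, and $I_\cA Me_j$ is supported in $N_j$. Reading the entries in $N_j$ gives
\[
\bigl(a_i^TMb_j\bigr)_{i\in N_j}=K_j\,(M_{ij})_{i\in N_j}.
\]
So $\Psi(M)_{ij}=M_{ij}$ for all $(i,j)\in\Omega\cap(\cJ\times\cJ)$, and $\Phi(D(x))=x_\cF$.

For the inequality, fix $i\in\cA$. There are at most $q$ vectors $b_j$ with $j\in\Omega_i\cap\cJ$. Their Gram matrix is the identity plus the Gram matrix of the $c_j$, and the latter has trace at most $\alpha$. Therefore
\[
\sum_{j\in\Omega_i\cap\cJ}(a_i^THb_j)^2\le(1+\alpha)\norm{Ha_i}^2 .
\]
Using the symmetry of $\Omega$ to exchange the sums, we obtain
\[
\norm{\Phi(H)}^2\le\norm{\Psi(H)}^2
\le\frac1{(1-\alpha)^2}\sum_{i\in\cA}\ \sum_{j\in\Omega_i\cap\cJ}(a_i^THb_j)^2
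\le\frac{1+\alpha}{(1-\alpha)^2}\norm{H\Pi_\cA}^2\le\frac{\norm H^2}{1-\eta}.
\]
This establishes \eqref{eq:three}.

\paragraph{The cost.}
The $3p$ products are the columns of $HU$, $HU_\cA$ and $HU_\cB$. The sets cost $O(dp^2+dq)$. Computing all the vectors $s_i$, $t_j$ and $(U_\cA^THU_\cB)t_j$ costs $O(dp^2)$, after which \eqref{eq:entry} gives each of the at most $dq$ numbers $a_i^THb_j$ in $O(p)$ operations. Forming and inverting the matrices $K_j$, one at a time, costs $O(dq^2(p+q))$ in total.

For a symmetric $M$, the entries of $\Pi M\Pi$ on $\Omega$ are obtained from those of $M$ and from $MU$ in $O(dp(p+q))$ operations. This bounds the cost of $g$, and also that of a product by $G$, since $D(x)U$ costs $O(dpq)$.

Each entry of $G_{\cE\cE}$ is a combination of a bounded number of products of two entries of $\Pi$. So this block and its pseudo-inverse cost $O(m^2p+m^3)=O(m^3)$. A step of \eqref{eq:iter} then costs $O(dp(p+q)+m^2)$, and the factors follow from \eqref{eq:dY} and \eqref{eq:factors}. The stored arrays have total size $O(d(p+q)+m^2)$.

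For fixed $q$, choose $\eta$ and $k$ as in Proposition \ref{prop:main}. Then $m^3=O(dp^2)$ and $m^2=O(dp)$, which gives the last assertion. \qed

\end{document}
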